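# CHAIN PARTITIONS OF LIMITED LENGTH: A SHORT PROOF OF NP-COMPLETENESS

Claude

*Autonomous unpublished manuscript*

## Abstract

Shum and Trotter showed that it is NP-complete to decide whether a poset can be partitioned into at most p chains of at most κ elements each, even when κ = 3. A short proof of this theorem is given by reduction from 3-Dimensional Matching. Each triple is represented by a single poset element, and a counting argument replaces the analysis of a twelve-element gadget. The padding is taken from a scheduling reduction of Lenstra, Shmoys and Tardos. The same argument applies to every fixed κ ≥ 3, on posets whose chains have at most κ + 1 elements.

## 1. Introduction

By Dilworth's theorem, the least number of chains into which a finite partially ordered set (poset) can be split is the size of its largest antichain. An optimal partition can be found in polynomial time. This note concerns the effect of a bound κ on the length (number of elements) of the chains:

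(1) split a poset into as few chains as possible, none having more than κ elements.

Following Shum and Trotter [1991], we call problem 1 the **M**inimum **P**artition into **L**imited-length **C**hains (MPLC) Problem. Their Theorem 2.1 states that its decision form is NP-complete, and their proof gives this already for κ = 3. The proof replaces each set in an instance of Exact Cover by 3-Sets with a configuration of twelve elements, nine of them new. It then determines the ways in which a chain partition can divide such a configuration.

Hardness under further restrictions is also known. Lonc [1992] obtained NP-completeness for each fixed κ ≥ 3, even for N-free posets of bounded height. Jansen [2003] obtained it for two-dimensional posets and each fixed κ ≥ 6. Moonen and Spieksma [2008] studied the approximability of a weighted version. Our aim is only to simplify the proof of the theorem of Shum and Trotter.

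The starting point is the reduction used by Lenstra, Shmoys and Tardos [1990] for scheduling unrelated machines. There each triple (x, y, z) is a machine of capacity two, and x and y are unit jobs. A point z lying in d triples is represented by d − 1 dummy jobs of size two. We turn this into a poset by placing x *below* the triple, placing y *above* it, and making each dummy job a two-element chain below it. Transitivity creates chains that correspond to no fully loaded machine. The observation needed here is that all unwanted three-element chains contain some y, while the chains covering the x's already use every y.

Section 2 gives the proof for κ = 3 and then for larger κ. Section 3 compares it with the original proof.

## 2. Computational Complexity of MPLC

An instance of the decision form of MPLC consists of a finite poset S and positive integers p and κ. The question is whether S has a partition into at most p chains, each of length at most κ.

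We reduce from 3-Dimensional Matching (3DM). Here one is given disjoint sets X, Y, Z, each of size n ≥ 1, and a set T ⊆ X × Y × Z of m triples. The question is whether T contains a *perfect matching*, that is, n triples which together cover X ∪ Y ∪ Z. The NP-completeness of 3DM (Karp [1972]; see also Garey and Johnson [1979]) is the only outside result used in the proofs.

**Theorem 2.1** (Shum and Trotter [1991]) MPLC is NP-complete, even for κ = 3.

**Proof:** A proposed partition can be checked in polynomial time, so MPLC is in NP.

Take an instance of 3DM. For z ∈ Z, let T_z be the set of triples containing z, and put d_z = |T_z|. We may assume that every d_z ≥ 1, since otherwise there is no perfect matching. Let D_z consist of d_z − 1 disjoint pairs (a, b) of new elements, called *dummies*. The elements of S are those of X, Y, T and all the sets D_z. Its order is the transitive closure of the following relations (see Figure 2.1):

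- a < b, for each dummy pair (a, b);
- x < t < y, for each triple t = (x, y, z);
- u < t, for all z ∈ Z, u ∈ D_z and t ∈ T_z.

```
              y
              |
              t
           /  |  \
          x   b   b'
              |   |
              a   a'
```

Figure 2.1: A triple t = (x, y, z) and the elements comparable with it, for d_z = 3.

Every listed relation goes forward in the sequence: lower dummies, upper dummies, X, T, Y. Hence S is a poset, and X, T and Y are antichains. Two facts can be read off from the relations:

(A) The elements comparable with x ∈ X, other than x itself, lie in T ∪ Y.

(B) The elements comparable with t = (x, y, z), other than t itself, are x, y and the members of D_z.

Set p = m and κ = 3. The construction takes polynomial time. Since the numbers d_z sum to m,

$$|S| = 2n + m + 2(m-n) = 3m .$$

Suppose M ⊆ T is a perfect matching. For each t = (x, y, z) in M, take the chain {x, t, y}. For each z, join the d_z − 1 triples of T_z \ M one-to-one with the d_z − 1 pairs of D_z. This partitions S into m chains of length 3.

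Conversely, suppose S is partitioned into at most m chains of length at most 3. Since |S| = 3m, every chain has length exactly 3. As T and Y are antichains, (A) shows that the chain containing x ∈ X has the form {x, t, y} with t ∈ T and y ∈ Y. By (B), x and y are the first two coordinates of t. These n disjoint chains use up all of X and all of Y, so the set M of their n triples covers X ∪ Y.

Now fix z ∈ Z. Since X and Y are used up, (B) shows that each triple in T_z \ M shares its chain with two members of D_z. Different triples lie in different chains, and |D_z| = 2(d_z − 1). Hence at most d_z − 1 of the d_z triples containing z lie outside M. Thus M also covers Z, and it is a perfect matching. ■

The numbers p and κ are at most |S|, so the proof gives NP-completeness in the strong sense. For larger κ it suffices to lengthen the chains below T.

**Theorem 2.2** For each fixed κ ≥ 3, MPLC is NP-complete on posets in which every chain has at most κ + 1 elements.

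**Proof:** In the construction above, replace each x ∈ X by a chain C_x of κ − 2 elements, lying below every triple that contains x. Replace each dummy pair by a chain of κ − 1 dummies, keeping D_z below every triple of T_z. Again set p = m. Now

$$|S| = (\kappa-2)n + n + m + (\kappa-1)(m-n) = \kappa m .$$

A chain of S has at most one element in each of T and Y. Its other elements lie in a single C_x or a single dummy chain. Its length is therefore at most κ + 1.

A perfect matching gives the chains C_x ∪ {t, y}, and each remaining triple takes a dummy chain, as before.

Conversely, in a partition into at most m chains of length at most κ, every chain has length κ. The chain containing the least element of C_x lies within C_x ∪ T ∪ Y. It must therefore be C_x ∪ {t, y}, for a triple t with first two coordinates x and y. These n chains use up Y and all the C_x, and the set M of their triples covers X ∪ Y. Each triple in T_z \ M then needs κ − 1 elements of D_z for itself. Since |D_z| = (κ − 1)(d_z − 1), some triple of T_z belongs to M. Thus M is a perfect matching. ■

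Unless P = NP, neither bound in Theorem 2.2 can be lowered, because of the polynomial cases noted by Shum and Trotter [1991]. For κ = 1 the problem is trivial, and for κ = 2 it is a maximum matching problem on the comparable pairs. If no chain has more than κ elements, the length limit has no effect, and ordinary minimum chain partition applies (see Ford and Fulkerson [1962]).

## 3. Concluding Remarks

For m triples on 3n points, the reduction of Shum and Trotter produces 9m + 3n elements, while that of Theorem 2.1 produces 3m. The main saving is in the verification. Their argument must establish that each twelve-element configuration, with all the relations implied by transitivity, is divided in one of two prescribed ways. Here there is no such classification. A three-element chain through a point of X has only one possible form, and a count of the dummies finishes the proof.

The source problem hides no additional work. Every instance of 3DM is an instance of Exact Cover by 3-Sets, and Garey and Johnson [1979] derive the hardness of the latter from this inclusion.

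The detailed comparison above is with the proof of Shum and Trotter only. The work of Lonc, of Moonen and Spieksma, and of Lenstra, Shmoys and Tardos is described from memory, and the proofs in the first two of these papers were not available for comparison. Theorem 2.2 is not claimed as a new result, and the present construction does not give the N-free or two-dimensional refinements.
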